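# Effect of Batch Size: A Sharp Lower Bound for Poisson SGD in Non-Convex Optimization via a Ratchet Example

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poisson SGD, proposed by Yoshida, Nakakita and Imaizumi, replaces injected noise with a random learning rate. It is meant to sample a Gibbs-like distribution at inverse temperature $\beta$ using mini-batches of any size $m$. We show that it needs a batch size exponential in the dimension $d$. For sample losses bounded in $C^k$, put $m_*=\beta^{2+(d-2)/k}$. When $m$ is below $m_*$ by a polylogarithmic factor, we construct a loss whose sublevel sets are all connected, yet the long-run distribution at small learning rates is almost singular to the Gibbs distribution. For $k=1,2$, the two classes of the original analysis, we prove that $m\gg m_*\log\beta$ suffices for every loss with connected sublevel sets. For Lipschitz losses of this kind, the worst-case excess risk at the best temperature is $m^{-1/d}$ up to logarithms. The lower bound uses a corrugated valley that turns gradient noise into an uphill force. The upper bound uses a Poincaré inequality proved with winding numbers.

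## 1 Introduction

Stationary distributions give global guarantees in non-convex optimization. If the iterates of an algorithm are distributed approximately as the Gibbs distribution $\pi_\beta\propto e^{-\beta L}$, their excess risk is $O(\beta^{-1}\log\beta)$, whatever the shape of $L$. Stochastic gradient Langevin dynamics (SGLD) achieves this by adding Gaussian noise. Its mini-batch error vanishes with the learning rate, so one sample per step is enough.

Yoshida et al. (2025) proposed Poisson SGD to obtain the same conclusion without additive noise. The algorithm moves a random distance of order $\varepsilon$ and then reflects its velocity using a mini-batch gradient. Their target distribution tends to $\pi_\beta$ as $\varepsilon\to0$. Their risk bound is $O(\beta^{-1}\log\beta)$ plus an approximation term. Neither depends on the batch size. However, the approximation term grows with the number of steps, so it does not control the long run. This leaves a question:

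> *Can a better analysis remove the approximation term, and if not, how large must the mini-batch be?*

### 1.1 Our Contribution

We show that the term cannot be removed, and we find the critical batch size

$$m_*=\beta^{2+(d-2)/k}.$$

It equals $\beta^d$ for Lipschitz losses and $\beta^{1+d/2}$ for losses with bounded Hessians.

1. **Lower bound.** Below $m_*$, Poisson SGD can avoid the near-optimal set even though the loss has no barriers (Theorem 2).
2. **Matching upper bound.** Above $m_*$, for $k=1,2$, no loss without barriers has this property (Theorem 3). The two bounds match up to logarithms.
3. **Tuning the temperature.** No choice of $\beta$ guarantees an excess risk below order $m^{-1/d}/\log m$ over Lipschitz losses (Corollary 4).

All results concern time-averaged distributions as $\varepsilon\to0$. Theorem 1 identifies this limit and is the starting point for both bounds.

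### 1.2 Related Work

The closest work is Yoshida et al. (2025), who compare Poisson SGD with a full-batch bouncy particle sampler. Such samplers admit exact subsampling, in which a batch triggers a reflection in proportion to its own event rate (Bouchard-Côté et al., 2018; Bierkens et al., 2019). Pakman et al. (2017) and Fearnhead et al. (2024) study approximate versions, and the latter prove a finite-time error that vanishes with the step size. Vollmer et al. (2016) prove that the bias of SGLD vanishes with the step size. The error we find persists in that limit.

For ordinary SGD, Azizian et al. (2024) show that the long-run distribution can prefer a non-global minimum. Damian et al. (2021) give an example in which mini-batch noise causes cycling. Transport in asymmetric periodic media is the ratchet effect of statistical physics (Büttiker, 1987; Reimann, 2002), from which we borrow the sawtooth. We know of no earlier batch-size lower bound for Poisson SGD.

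Theorem 1 uses the entropy and moment method for kinetic diffusion limits (see Degond et al., 2000). Bierkens and Duncan (2017) obtain a related limit for the one-dimensional Zig-Zag process. Our upper bound follows the path and mean-difference approach to Poincaré inequalities (Holley et al., 1989; Menz and Schlichting, 2014). The additional step that gives the sharp exponent is Lemma 7.

### 1.3 Notation

We fix $d\ge2$. Constants $c,C>0$ depend only on $d$ and $k$ unless stated otherwise. We write $|p|_M^2=p^\top Mp$, and $|p\wedge b|$ for the area of the parallelogram spanned by $p$ and $b$. A density and its measure share a symbol. The standard results (E1)–(E4) are stated in Appendix F.

## 2 Preliminary

### 2.1 Problem Setup

Let $\Theta=(\mathbb R/2\pi\mathbb Z)^d$. An *instance* consists of $n\ge m$ sample losses $\ell_i\in C^1(\Theta)$, with empirical risk $L=\frac1n\sum_i\ell_i$. We call it *benign* if every sublevel set $\{L\le t\}$ is connected.

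A batch $B$ is uniform on $[n]^m$, and $\mathbb E$ denotes the average over $B$. Let $g_B$ be the mini-batch gradient, and put

$$u_B=g_B/|g_B|,\qquad R_B=I-2u_Bu_B^\top,\qquad A=\mathbb E[u_Bu_B^\top].$$

We set $u_B=0$ where $g_B=0$.

### 2.2 Poisson SGD

We use the algorithm with the parameters of the original theory, $C_P=1/\varepsilon$ and $C_\alpha=0$. Given $(\theta_j,v_j)\in\Theta\times\mathbb S^{d-1}$, it draws a batch $B$ and then a learning rate $\eta$ with

$$\mathbb P(\eta\ge t\mid B)=\exp\Big(-\int_0^t\big\{\varepsilon^{-1}+\beta\,(g_B(\theta_j+rv_j)\cdot v_j)_+\big\}\,dr\Big).$$

It sets $\theta_{j+1}=\theta_j+\eta v_j$ and $v_{j+1}=R_B(\theta_{j+1})v_j$. Let $\mu_j$ be the law of $\theta_j$, and let $\bar\mu_K=\frac1K\sum_{j<K}\mu_j$.

**Remark 1 (The existing bound).** Yoshida et al. bound the Wasserstein distance from $\mu_K$ to their target $\mu^{(\beta,\varepsilon)}$ by a quantity $d_K\ge4\sqrt dK\varepsilon$. Each step has mean length at most $\varepsilon$, so $\mathcal W_1(\mu_0,\mu_K)\le d_K/4$. Hence $d_K\ge\frac45\mathcal W_1(\mu_0,\mu^{(\beta,\varepsilon)})$. Their inequality is therefore compatible with our lower bound. What we rule out is a replacement for $d_K$ that vanishes in the long run as $\varepsilon\to0$.

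## 3 Our Example: A Corrugated Valley

The example is a narrow valley that winds around the torus many times. Its floor slopes gently, and its walls carry a sawtooth.

**Scales.** We use constants $\delta,c_0\in(0,1/10)$ and $q_0\ge2$, fixed in Appendix C. Put

$$\lambda=c_0\beta^{1/k},\qquad q=\big\lceil q_0\max\{1,(m\lambda^2/\beta^2)^{1/d}\}\big\rceil,\qquad H=\lambda/q,\qquad D=H/100.$$

We work in the coordinate $x=\lambda\theta$, and $H$ will be large.

**The valley.** Let $w=(1,q,\dots,q^{d-1})$ and $\mathbf e=w/|w|$. The closed geodesic through $0$ in direction $\mathbf e$ has length $2N$, where $N=\pi\lambda|w|$.

The vectors $qe_j-e_{j+1}$ span $w^\perp$. An integer vector outside $\mathbb Rw$ has a nonzero integer product with one of them, so its distance from $\mathbb Rw$ is at least $1/(2q)$. Distinct lifts of the geodesic are thus at least $\pi H$ apart. The tube of radius $H$ is embedded, with Euclidean coordinates

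$$t\in[-N,N]\ \text{(ends identified)},\qquad y\in\mathbb R^{d-1},\ |y|<H.$$

The slope of the floor will be $\gamma=D/N\asymp q^{-d}$.

**The sawtooth.** Fix a smooth $1$-periodic function $f_0$ that vanishes near the integers and satisfies

$$|f_0|\le1,\qquad \kappa:=\int_0^1\frac{f_0'}{1+f_0'^2}>0.$$

A close smoothing of the sawtooth with slopes $1$ and $-2$ works, since that sawtooth has $\kappa=1/5$. Choose $\delta'\in[\delta/2,\delta]$ with $N/\delta'$ an integer, and put $f(t)=\delta'f_0(|t|/\delta')$.

**The risk.** Take three smooth functions whose derivatives are bounded in terms of $\delta$ and their order:

- $V=0$ on $(-\infty,2\delta]$, $0\le V'\le1$, and $V'=1$ on $[3\delta,\infty)$.
- $P$ is even, $2N$-periodic and nondecreasing on $[0,N]$. It has $P(0)=0$ and $|P'|\le1$, and $|P(t)-|t||\le1$ on $[-N,N]$.
- $\Xi(u)=u$ for $u\le H/2$, $0\le\Xi'\le1$, and $\Xi$ is constant on $[3H/4,\infty)$.

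In the tube, define

$$U=\Xi\big(V(|y|+f(t))+\gamma P(t)\big),\tag{1}$$

and extend $U$ by a constant outside. Set $L(\theta)=U(\lambda\theta)/\beta$.

**The data.** Form the list with $m$ copies of $-1$, $m$ copies of $0$ and $m+1$ copies of $1$. Normalize it to mean zero and variance one. The data points $(z_j,z_j')_{j\le d}$ run through the $2d$-fold product of this list, and

$$\ell_z(\theta)=L(\theta)+\tau\sum_{j=1}^d\alpha_j(z_j\cos\theta_j+z_j'\sin\theta_j).\tag{2}$$

Here $\alpha_j=1$ for $j<d$, and $\alpha_d=\sqrt{1+a}$. With $\sigma=\beta\tau/(\lambda\sqrt m)$, we choose $(a,\tau)$ outside a null set and subject to

$$1\le a\le2,\qquad 2\gamma\le\kappa\sigma^2\le3\gamma.\tag{3}$$

Adding a constant makes the losses nonnegative.

## 4 Batch-Size Theory for Poisson SGD

### 4.1 Long-Run Distribution

**Assumption 1.** (i) There is no point $\theta$ and no subspace $0\ne E\ne\mathbb R^d$ such that every $g_B(\theta)$ lies in $E\cup E^\perp$. (ii) For almost every $\theta$, all $g_B(\theta)$ are nonzero, and the reflections $R_B(\theta)$ generate an infinite group.

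This assumption concerns the family of all batches, so it allows $m=1$. Part (i) and compactness make $A$ uniformly positive definite. We write $M=A^{-1}$.

Let $\mathcal F_k$ be the class of instances that satisfy Assumption 1 and have $\ell_i\in C^k$ with $\|\nabla^j\ell_i\|\le1$ for $1\le j\le k$. The class $\mathcal F_1$ corresponds to the first assumption of Yoshida et al., and $\mathcal F_2$ to both of their assumptions.

**Theorem 1 (Long-run distribution).** *Suppose Assumption 1 holds. Fix $\beta>0$ and an absolutely continuous law for $(\theta_0,v_0)$. If $\varepsilon\to0$ and $K\varepsilon^2\to\infty$, then $\bar\mu_K$ converges weakly to the unique probability density $\rho_\beta\in W^{1,2}(\Theta)$ solving*

$$\operatorname{div}(M\nabla\rho_\beta+\beta\rho_\beta\nabla L)=0.\tag{4}$$

*This density is continuous and positive.*

The matrix $M$ multiplies the diffusion but not the drift. The reason is that every batch is equally likely to cause the next reflection, regardless of the velocity. We write

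$$\operatorname{Ex}(\beta)=\int L\,d\rho_\beta-\min L$$

for the resulting excess risk.

### 4.2 Statement of the Lower Bound

**Theorem 2 (Failure below the critical batch size).** *Let $k\ge1$ and $\beta\ge2$, and suppose that*

$$H_*:=\min\{\beta^{1/k},(m_*/m)^{1/d}\}\ge C\log\beta.$$

*Then the example of Section 3 is a benign $C^\infty$ instance in $\mathcal F_k$. It has a sublevel set $S$ such that*

$$\pi_\beta(S)\ge1-e^{-cH_*},\qquad \rho_\beta(S)\le e^{-cH_*},$$

*and its excess risk satisfies $\operatorname{Ex}(\beta)\ge cH_*/\beta$.*

For large $\beta$, the hypothesis holds whenever $m\le c\,m_*/(\log\beta)^d$. If $m$ is below $m_*$ by a power of $\beta$, the intended risk bound fails by a power of $\beta$.

**Remark 2 (Smoothness).** For $k=1$, the example has Hessian $O(\beta)$. The temperature term in Theorem 2 of Yoshida et al. depends on the Hessian only logarithmically, so that term is still $O(\beta^{-1}\log\beta)$. The true excess risk is at least $cm^{-1/d}$.

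**Remark 3 (Last iterates).** If $\mu_K$ converges at fixed $\varepsilon$, then $\bar\mu_K$ has the same limit. In any case, for all sufficiently small $\varepsilon$, infinitely many iterates satisfy the risk lower bound with $c$ halved.

### 4.3 Matching Upper Bound

**Theorem 3 (Success above the critical batch size).** *Let $\beta\ge2$.*

*(i) If $k\in\{1,2\}$ and $m\ge Cm_*\log\beta$, then every benign instance in $\mathcal F_k$ satisfies*

$$\chi^2(\rho_\beta\,\|\,\pi_\beta)\le\frac{Cm_*\log\beta}{m}.$$

*(ii) Every instance in $\mathcal F_1$ satisfies $|\log(\rho_\beta/\pi_\beta)|\le C\beta^d/\sqrt m$.*

*In case (i), and in case (ii) when $m\ge\beta^{2d}$, we have $\operatorname{Ex}(\beta)\le C\beta^{-1}\log\beta$.*

### 4.4 Global Convergence

We now allow the temperature to depend on the batch size and the class.

**Corollary 4 (Best achievable guarantee).** *For $m\ge2$,*

$$\frac{c\,m^{-1/d}}{\log m}\le\inf_{\beta>0}\ \sup_{\mathcal F_1,\ \mathrm{benign}}\operatorname{Ex}(\beta)\le Cm^{-1/d}(\log m)^{1+1/d}.$$

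*Over all of $\mathcal F_1$, the same lower bound holds, and $Cm^{-1/(2d)}\log m$ is an upper bound.*

Thus halving the guaranteed risk requires about $2^d$ times as many samples per step, even without barriers.

## 5 Proof Outline

### 5.1 Overview

Both bounds use the coordinate $x=\lambda\theta$ with $\lambda\asymp\beta^{1/k}$, and the potential $U=\beta(L-\min L)$. This rescaling multiplies batch gradients by $\beta/\lambda$ and leaves $A$ unchanged. Equation (4) becomes

$$\operatorname{div}(M\nabla\rho+\rho\nabla U)=0.\tag{5}$$

The next two lemmas are stated in these units.

**Lemma 5 (Geometry of $A$).** *Let $b=\nabla U$, and suppose $\mathbb E|g_B-b|^2\le s^2$. Almost everywhere, for every vector $p$,*

$$M\succeq I,\qquad |b|_M^2\le|b|^2+s^2,\qquad |b-Ab|_M\le s,\qquad |p\wedge b|\le s|p|_M.$$

**Lemma 6 (Comparison).** *Let $\Psi$ be Lipschitz. Put $\nu\propto e^{-\Psi}$, $h=\rho/\nu$ and $r=A\nabla U-\nabla\Psi$. For every locally bounded Borel function $\omega\ge0$ on $(0,\infty)$,*

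$$\int\omega(h)|\nabla h|_M^2\,d\nu\le\int\omega(h)\,h^2|r|_M^2\,d\nu.$$

The last inequality of Lemma 5 says that diffusion along level sets is fast, with coefficient at least $|b|^2/s^2$.

### 5.2 The Ratchet

By Lemma 6, the effective potential is a function $\Psi$ with $\nabla\Psi\approx A\nabla U$. On the walls of our valley, anisotropic noise contributes a longitudinal force $a\sigma^2f'/(1+f'^2)$. Its average is $a\kappa\sigma^2$, which is nonzero although $f'$ has mean zero. By (3), this force exceeds the slope $\gamma$. The effective potential therefore has its minimum at the top of the valley.

### 5.3 The Winding-Number Inequality

For the upper bound, we compare values of a function at two points joined inside a sublevel set. The connecting path may be very long, but its length does not enter the following estimate. We write $\phi_x$ for the mean of $\phi$ over $x+[0,1)^d$.

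**Lemma 7.** *Let $U$ be $C^1$ on a torus of integer side $\Lambda\ge3$. Suppose $x_0$ and $x_1$ are joined by a path whose closed $\sqrt d$-neighborhood lies in $\{U\le t\}$. Then every $\phi\in W^{1,2}$ satisfies*

$$(\phi_{x_0}-\phi_{x_1})^2\le C\int_{\{U\le t+1\}}\Big(\Lambda^d|\nabla\phi\wedge\nabla U|^2+(\log\Lambda)|\nabla\phi|^2\Big).$$

By Lemma 5, the first term carries the factor $s^2\Lambda^d\asymp m_*/m$. This is where the threshold enters.

## 6 Conclusion

The mini-batch bias of Poisson SGD survives the limit of small learning rates. On benign losses, the batch size needed to recover the Gibbs distribution is $\beta^d$ in the Lipschitz class and $\beta^{1+d/2}$ in the smooth class, up to logarithms. For Lipschitz losses with barriers, our bounds leave the exponent between $d$ and $2d$. We have not treated learning rates that are not small, or the offset $C_\alpha>0$ used in the original experiments.

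## A Supportive Information

**Proof of Lemma 5.** We have $\operatorname{tr}A=1$, so $M\succeq I$. Since $b=\mathbb E[|g_B|u_B]$, Cauchy–Schwarz gives $(b\cdot p)^2\le(|b|^2+s^2)|p|_A^2$. Taking $p=Mb$ proves the second claim. The third follows from

$$|b-Ab|_M^2=|b|_M^2-2|b|^2+|b|_A^2\le s^2.$$

For the last claim, let $b\ne0$ and $\hat b=b/|b|$. Every unit vector $w\perp b$ satisfies

$$|w|_A^2\le1-|\hat b|_A^2\le1-|\hat b|_M^{-2}\le\frac{s^2}{|b|^2+s^2}.$$

Hence $|b|\,|p\cdot w|\le s|p|_M$. Maximize over $w$. ∎

**Proof of Lemma 6.** The flux in (5) equals $\nu M(\nabla h+hr)$. Test (5) with $\int_1^h\omega$, and apply Cauchy–Schwarz. ∎

**An $L^2$ bound.** Suppose $|\nabla U|\le C$ on a torus of side at least $1$. Testing (5) with $\rho$ gives $\|\nabla\rho\|_2\le C\|\rho\|_2$. By (E3),

$$\|\rho\|_2\le C.\tag{6}$$

## B Proof of Theorem 1

In this appendix, densities refer to the uniform probability measure, and $\langle\cdot\rangle$ averages over $v$. Markov kernels contract total variation, so we may assume that the initial density $h_0$ is bounded above and away from zero. Constants may depend on the instance, $\beta$ and $h_0$. We show that every subsequence has a further subsequence with the asserted limit.

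**Step 1: entropy.** Let $h_j$ be the density of $(\theta_j,v_j)$. Put $a_B=\beta(g_B\cdot v)_+$ and

$$f_{j,B}(\theta,v)=\frac1\varepsilon\int_0^\infty h_j(\theta-tv,v)\exp\Big(-\frac t\varepsilon-\int_0^ta_B(\theta-rv,v)\,dr\Big)dt.$$

Given $B$, the pair $(\theta_{j+1},v_j)$ has density $p_{j,B}=(1+\varepsilon a_B)f_{j,B}$. Moreover,

$$h_j-p_{j,B}=\varepsilon\,v\cdot\nabla f_{j,B},\qquad h_{j+1}=\mathbb E[p_{j,B}\circ R_B].\tag{7}$$

For fixed $j$, these densities are bounded above and away from zero.

Write $\operatorname{Ent}h=\int h\log h$. The integral of $(v\cdot\nabla f_{j,B})\log f_{j,B}$ vanishes, because the integrand is a derivative along $v$. Pinsker's inequality therefore gives

$$\begin{aligned}\operatorname{Ent}h_j-\operatorname{Ent}p_{j,B}&=\operatorname{KL}(h_j\|p_{j,B})+\int(h_j-p_{j,B})\log(1+\varepsilon a_B)\\&\ge\tfrac12\operatorname{KL}(h_j\|p_{j,B})-C\varepsilon^2.\end{aligned}$$

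Reflections preserve the uniform measure, so

$$\mathbb E\operatorname{Ent}p_{j,B}-\operatorname{Ent}h_{j+1}=\mathbb E\operatorname{KL}(p_{j,B}\circ R_B\|h_{j+1}).$$

Let $h,h',p_B,f_B$ be the averages of $h_j,h_{j+1},p_{j,B},f_{j,B}$ over $j<K$. They satisfy (7), and $\|h-h'\|_1\le2/K=o(\varepsilon^2)$. Summing over $j$ and using joint convexity yields

$$\mathbb E\big[\operatorname{KL}(h\|p_B)+\operatorname{KL}(p_B\circ R_B\|h')\big]\le C\varepsilon^2.$$

There are finitely many batches. Both the divergence and the $L^1$ distance dominate the squared Hellinger distance. The triangle inequality thus gives

$$\|\sqrt\phi-\sqrt h\|_2\le C\varepsilon\qquad\text{for }\phi\in\{p_B,\ f_B,\ h\circ R_B\}.\tag{8}$$

Along a subsequence, all these functions converge weakly to one probability measure $\mu$. Let $\rho$ be its position marginal.

**Step 2: currents.** Put $J_B=\varepsilon^{-1}\langle vp_B\rangle$. We have $2A\langle vh\rangle=\mathbb E\langle v(h-h\circ R_B)\rangle$, and $A$ is uniformly positive definite. Hence (8) and Cauchy–Schwarz imply

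$$\limsup\int\zeta|J_B|\le C\|\zeta\|_{L^2(\rho)}$$

for every continuous $\zeta\ge0$.

Along a further subsequence, $J_B$ converges weakly to a measure $Y\rho$ with $Y\in L^2(\rho)$. Likewise, $|J_B|$ converges to a measure that is absolutely continuous with respect to $\rho$. The field $Y$ is independent of $B$, because (7) gives

$$J_B-J_{B'}=-\operatorname{div}\langle vv^\top(f_B-f_{B'})\rangle\to0$$

in distributions.

**Step 3: the equation.** A symmetric matrix that commutes with every $g_Bg_B^\top$ is scalar, since otherwise one of its eigenspaces violates Assumption 1(i). By compactness, uniformly in $\theta$ and symmetric $\Pi$,

$$\Big\|\Pi-\frac{\operatorname{tr}\Pi}{d}I\Big\|\le C\sum_B\|[g_Bg_B^\top,\Pi]\|\le C\sum_B\|R_B\Pi R_B-\Pi\|.$$

Apply this to $\Pi=\langle vv^\top h\rangle$. By (8), we obtain $\langle vv^\top f_B\rangle\to\rho I/d$ weakly.

Integrating (7) against $v$ and against $1$ gives

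$$\operatorname{div}\mathbb E\langle vv^\top f_B\rangle=-2\mathbb E[u_Bu_B^\top J_B]+o(1),\tag{9}$$

$$\operatorname{div}\mathbb E\big[J_B-\langle va_Bf_B\rangle\big]=o(1),\tag{10}$$

with errors in $L^1$. The right side of (9) is bounded in $L^1$. Thus $\nabla\rho$ is a finite measure, and $\rho$ has a density.

By Assumption 1(ii), each $u_B$ is now continuous $\rho$-almost everywhere. We may therefore pass to the limit in (9), obtaining $\nabla\rho=-2d\,AY\rho$. For the same reason, (8) shows that $\mu$ is invariant under each $R_B$. By (E1), its conditional velocity law is uniform.

Since $\mathbb E\langle va_B\rangle=\beta\nabla L/(2d)$, equation (10) becomes

$$\operatorname{div}\big(Y\rho-\beta\rho\nabla L/(2d)\big)=0.$$

This is (4) in distributions.

**Step 4: regularity and uniqueness.** We use a mollification argument of the kind used for Markov uniqueness (Röckner and Zhang, 1994; Cattiaux and Fradon, 1996). Since $Y\in L^2(\rho)$, we have $w=\sqrt\rho\in W^{1,2}$. The flux in (4) is $w$ times an $L^2$ field.

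Let $w_\ell$ be the convolution of $w$ with the probability kernel proportional to $\exp(-\sqrt{1+|x/\ell|^2})$. Then $|\nabla w_\ell|\le w_\ell/\ell$. The kernel is even, so Fourier series and dominated convergence give $\|w-w_\ell\|_2=o(\ell)$. Consequently, for $\zeta\in C_c^\infty(\mathbb R)$,

$$w\,\zeta(w_\ell)\nabla w_\ell\to w\,\zeta(w)\nabla w\quad\text{in }L^2.$$

Each $\zeta(w_\ell)\nabla w_\ell$ is a smooth gradient. Hence the flux is orthogonal to $\zeta(w)\nabla w$.

Letting $\zeta(w)$ approach $2w\mathbf 1[w^2<T]$, we get $\|\nabla\min(\rho,T)\|_2\le C\|\min(\rho,T)\|_2$. By (E3), these truncations are bounded in $W^{1,2}$, so $\rho\in W^{1,2}$.

Continuity and positivity follow from (E4). If $\rho_1,\rho_2$ are two solutions, then $\rho_1-\rho_2\min(\rho_1/\rho_2)$ is a nonnegative solution with a zero. It vanishes by (E4), and normalization gives $\rho_1=\rho_2$. ∎

## C Proof of Theorem 2

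The definitions give $H\asymp H_*$. Once $\delta,c_0,q_0$ are fixed, the hypothesis lets us take $D/\log\beta$ as large as needed. We then have

$$1\le q\le\lambda\le\beta,\qquad \sigma^2\asymp q^{-d},\qquad N+\sigma^{-2}\le C\lambda^d.$$

Below, $C$ is independent of $\delta,c_0,q_0$.

### C.1 The instance is admissible

The function $U$ is smooth, because $V(|y|+f)=0$ for $|y|\le\delta$. Its derivatives up to order $k$ are bounded in terms of $\delta$. Those of $L$ are therefore at most $1/2$ when $c_0$ is small enough.

By (3), $\tau^2\le Cq^{-d}m\lambda^2/\beta^2\le Cq_0^{-d}$. For large $q_0$, the second term of (2) also has derivatives at most $1/2$.

From any point of the tube, we can move radially to the axis and then along the axis to $t=0$ without increasing $U$. Outside the tube, $U$ is maximal. Hence the instance is benign.

It remains to check Assumption 1. At each $\theta$, the gradient $g_B$ is a surjective affine function of the batch mean $\bar z\in\mathbb R^{2d}$. The batch means include a product grid with three values per coordinate. No nonzero polynomial of degree two vanishes on such a grid. Thus two affine hyperplanes cannot contain all the gradients, which proves (i).

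The unnormalized list has mean $1/(3m+1)\notin\mathbb Z/m$, so $\bar z$ is never zero. For almost every $\theta$ and each $a$, a given $g_B(\theta)$ therefore vanishes for at most one $\tau$.

By the hyperplane argument, we can choose two batches whose noise vectors at $\theta$ are nonparallel and have nonzero last coordinates. The squared cosine between their gradients is a rational function of $(\tau,\alpha_d)$. It is nonconstant: its limit is below $1$ as $\tau\to\infty$, and equals $1$ as $\alpha_d\to\infty$. For almost all parameters, the angle is an irrational multiple of $\pi$, and the product of the two reflections has infinite order. Fubini's theorem gives (ii) for almost every $(a,\tau)$.

### C.2 An approximate stationary density

In rescaled units, write $g_B=b+\xi$ with $b=\nabla U$. From (2),

$$\mathbb E\xi=0,\qquad \Sigma:=\mathbb E\xi\xi^\top=\sigma^2(I+ae_de_d^\top),\qquad \mathbb E|\xi|^4\le C\sigma^4.$$

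For a unit vector $p$, Hölder's inequality gives $\mathbb E|g_B\cdot p|\ge\frac12\mathbb E|\xi\cdot p|\ge c\sigma$. Cauchy–Schwarz gives $(\mathbb E|g_B\cdot p|)^2\le\mathbb E|g_B|^2\,|p|_A^2$. Since $|b|\le C$, we obtain

$$M\preceq C\sigma^{-2}I.\tag{11}$$

Define the even function

$$\psi(t)=a\sigma^2\int_0^t\frac{f'}{1+f'^2}=a\kappa\sigma^2|t|+O(\sigma^2).$$

For large $q_0$, it satisfies $-1\le\psi\le6D+1$. Put $\Psi=U-\psi(t)\zeta(|y|/H)$, where $0\le\zeta\le1$ is a fixed cutoff that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. On $\Omega=\{|y|\le H/4\}$,

$$\Psi=|y|-\gamma'|t|+O(1),\qquad \gamma':=a\kappa\sigma^2-\gamma\in[\gamma,5\gamma].\tag{12}$$

We claim that the residual $r=A\nabla U-\nabla\Psi$ satisfies, almost everywhere,

$$|r|_M\le\begin{cases}C/\sigma&\text{on the whole torus},\\ C\sigma&\text{on }\Omega,\\ C\sigma/q&\text{on }\Omega\cap\{|y|\ge4\delta\}.\end{cases}\tag{13}$$

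We have $r=\nabla(\psi\zeta)-(b-Ab)$. Thus Lemma 5 and (11) prove the first two bounds.

In the third region, with $\hat y=y/|y|$,

$$b=\hat y+(f'+\gamma P')\mathbf e,\qquad 1\le|b|\le C.\tag{14}$$

Let $\xi_\perp$ be the part of $\xi$ orthogonal to $\hat b=b/|b|$. Then

$$u_Bu_B^\top=\hat b\hat b^\top+\frac{\xi_\perp\hat b^\top+\hat b\xi_\perp^\top}{|b|}+O(|\xi|^2).$$

This follows from Taylor's theorem for $|\xi|\le1/2$, and from boundedness otherwise. Since $u_Bu_B^\top g_B=g_B$,

$$b-Ab=\mathbb E[u_Bu_B^\top\xi]=\frac{\Sigma b+(\operatorname{tr}\Sigma-2\hat b^\top\Sigma\hat b)\,b}{|b|^2}+O(\sigma^3).$$

Now use $|\mathbf e-e_d|\le C/q$, $\gamma\le C\sigma^2$ and $\sigma\le C/q$. We find

$$b-Ab=\psi'\mathbf e+\varkappa b+O(\sigma^2/q)$$

for a scalar $|\varkappa|\le C\sigma^2$. Lemma 5 gives $|\varkappa b|_M\le C\sigma^2$, and (11) bounds the $M$-norm of the remainder by $C\sigma/q$. This proves (13).

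### C.3 Two inequalities in the valley

Let $\nu=e^{-\Psi}/Z$ with $Z=\int_\Omega e^{-\Psi}$. Write

$$\|\phi\|^2=\int_\Omega\phi^2d\nu,\qquad \mathcal E(\phi)=\int_\Omega|\nabla\phi|_M^2d\nu.$$

We prove that

$$\int_{\{|y|\le4\delta\}}\phi^2d\nu\le C\delta^{1/2}\big(\|\phi\|^2+\mathcal E(\phi)\big),\tag{15}$$

$$\operatorname{Var}_{\nu|_\Omega}\phi\le C\sigma^{-2}\mathcal E(\phi).\tag{16}$$

By (12), we may replace $\nu$ with the product measure proportional to $e^{-|y|}e^{\gamma'|t|}$. By density, we may take $\phi$ smooth.

For (15), use the embedding $W^{1,2}\subset L^{2d/(d-1)}$ on the unit ball of each cross-section, followed by Hölder's inequality.

For (16), let $G(t)$ be the uniform average of $\phi(t,(\varrho-f(t))\hat y)$ over $\varrho\in[1,2]$ and $\hat y\in\mathbb S^{d-2}$. The averaging measure has density at most $Ce^{-|y|}$. Hence (E2) gives, on each cross-section,

$$\int(\phi-G(t))^2e^{-|y|}dy\le C\int|\nabla\phi|^2e^{-|y|}dy.$$

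The derivative $G'$ averages $\partial_t\phi-f'\hat y\cdot\nabla\phi$. By (14) and Lemma 5,

$$|\partial_t\phi-f'\hat y\cdot\nabla\phi|\le|\nabla\phi\wedge b|+\gamma|\nabla\phi|\le C\sigma|\nabla\phi|_M.$$

Therefore $G'(t)^2\le C\sigma^2\int|\nabla\phi|_M^2e^{-|y|}dy$.

Cut the circle at $t=0$. The longitudinal density becomes proportional to $e^{-\gamma'|t-N|}$ on $[0,2N]$. Its Poincaré constant is at most $C\gamma^{-2}$ by (E2). Combining the estimates proves (16), since $1+\sigma^2\gamma^{-2}\le C\sigma^{-2}$.

### C.4 Comparison with the true density

Let $h=\rho/\nu$ and $\phi=\min(h,e^{5D})$. By (12), $c\le Z\le CNe^{5D}$. Outside $\Omega$ we have $\Psi\ge H/4-6D-2$, so $\nu\le Ce^{-19D}$ there.

Apply Lemma 6 with $\omega=\mathbf 1_{(0,e^{5D})}$, and use (13) and (15):

$$\mathcal E(\phi)\le C(\delta^{1/2}+q^{-2})\sigma^2\big(\|\phi\|^2+\mathcal E(\phi)\big)+C\sigma^{-2}\lambda^de^{-9D}.$$

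For small $\delta$ and large $q_0$, we absorb the energy term on the right. Since $\int_\Omega\phi\,d\nu\le1$, inequality (16) yields

$$\|\phi\|^2\le1+C(\delta^{1/2}+q_0^{-2})\|\phi\|^2+C\lambda^{3d}e^{-9D}.$$

Fix $\delta$ and $q_0$ so that the middle coefficient is at most $1/2$. Then fix $c_0$ as in Section C.1. The last term is at most $1/2$ when $D/\log\beta$ is large, and hence $\|\phi\|^2\le3$.

Set $S=\{U\le D/2\}$. This set lies in $\Omega\cap\{|t|\le N/2+1\}$, so (12) gives $\nu(S)\le Ce^{-D/2}$.

On $S$, the density $\nu$ is at least $ce^{-6D}/N$. Chebyshev's inequality therefore bounds the volume of $S\cap\{h>e^{5D}\}$ by $CNe^{-4D}$. We split $S$ according to the size of $h$ and use (6):

$$\rho(S)\le\sqrt{3\nu(S)}+\|\rho\|_2\sqrt{CNe^{-4D}}\le Ce^{-D/4}.$$

On the other hand, $\int e^{-U}\ge c$, so $\pi_\beta(S^c)\le C\lambda^de^{-D/2}$. Finally, $\min U=0$ gives $\operatorname{Ex}(\beta)\ge D\rho(S^c)/(2\beta)$. Since $D\asymp H_*$, all three claims follow. ∎

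## D Proof of Theorem 3

Choose $\lambda$ so that the rescaled torus has side $\Lambda=\lceil2\pi\beta^{1/k}\rceil$. Then $|\nabla U|\le1$ if $k=1$, and $\|\nabla^2U\|\le1$ if $k=2$. Lemma 5 holds with $s=\beta/(\lambda\sqrt m)$, so

$$s^2\Lambda^d\le Cm_*/m.\tag{17}$$

We write $\pi$ for the rescaled Gibbs distribution.

### D.1 Proof of Lemma 7

We may take $\phi$ smooth. Translate the unit lattice uniformly at random, and let $X$ be the union of its two-dimensional faces. Let $x_i'$ be the lattice point in $x_i+[0,1)^d$. It is uniform in that cube.

The edges of the lattice cubes that meet the given path contain a path $\Gamma_1\subset\{U\le t\}$ from $x_0'$ to $x_1'$.

Next choose a uniform lattice point $z$. Join it to each $x_i'$ by a lattice path within distance $\sqrt d$ of a shortest segment. Let $\Gamma_0$ be the union of these two paths and the $d$ coordinate circles through $z$. The circles let us cancel any winding around the torus. We can therefore close $\Gamma_1$, by a path in $\Gamma_0$, to a contractible loop. This loop is also contractible in $X$, since a two-skeleton carries the fundamental group.

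Let $c'$ lie strictly between $\phi(x_0')$ and $\phi(x_1')$, and suppose that $c'\notin\phi(\Gamma_0\cap\{U\le t+1\})$. Fix $t'\in(t,t+1)$, and consider the planar map $(\phi,U)$. We have three facts:

- The image of $\Gamma_1$ avoids the closed upward ray from $(c',t')$.
- The image of $\Gamma_0$ avoids the closed downward ray.
- The images of $x_0'$ and $x_1'$ lie on opposite sides of the vertical line through $(c',t')$.

The image of the loop thus has winding number $\pm1$ about $(c',t')$. Because the loop contracts in $X$, this point belongs to $(\phi,U)(X)$. The area formula, in dimensions two and one, now gives

$$|\phi(x_0')-\phi(x_1')|\le\int_{X\cap\{U\le t+1\}}|\nabla\phi\wedge\nabla U|+\int_{\Gamma_0\cap\{U\le t+1\}}|\nabla\phi|.$$

The path from $x_i'$ to $z$ can use an edge at distance $\varrho$ from $x_i$ only if $z$ lies in one of boundedly many cones of aperture $C/(1+\varrho)$. The circles use a given edge with probability $\Lambda^{1-d}$. Hence an edge at $x$ belongs to $\Gamma_0$ with probability at most $C\Upsilon(x)$, where

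$$\Upsilon(x)=\sum_{i=0,1}(1+\operatorname{dist}(x,x_i))^{1-d}.$$

Averaging over $z$ and the translation gives

$$|\phi_{x_0}-\phi_{x_1}|\le C\int_{\{U\le t+1\}}\big(|\nabla\phi\wedge\nabla U|+\Upsilon|\nabla\phi|\big).$$

Since $\int\Upsilon^2\le C\log\Lambda$, Cauchy–Schwarz completes the proof. ∎

### D.2 Proof of part (i)

Write $\mathcal E(\phi)=\int|\nabla\phi|_M^2d\pi$. We first show that

$$\operatorname{Var}_\pi\phi\le C\Lambda^d(\log\Lambda)\,\mathcal E(\phi).\tag{18}$$

Let $O=\{|\nabla U|^2\le2d+1\}$, which is the whole torus if $k=1$. Let $x_*$ minimize $U$. For $x\in O$, we have $U=U(x)+O(1)$ within any bounded distance of $x$.

Since the instance is benign, $x$ and $x_*$ are joined by a path in $\{U<U(x)+1\}$. If $k=1$, its $\sqrt d$-neighborhood lies in $\{U\le U(x)+C\}$. If $k=2$, move each point $z$ of the path to $z-\nabla U(z)$. Taylor's theorem gives

$$U(z-\nabla U(z)+y)\le U(z)+|y|^2/2.$$

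After we reconnect $x$ by a segment of bounded length, the new path has the same neighborhood property.

Lemmas 5 and 7, together with (17) and $m\ge m_*$, now imply

$$e^{-U(x)}(\phi_x-\phi_{x_*})^2\le C(\log\Lambda)\int|\nabla\phi|_M^2e^{-U}.$$

Subtract a constant so that $\phi_{x_*}=0$. Cover $O$ by at most $C\Lambda^d$ balls of radius $\sqrt d$ centered in $O$. The ordinary Poincaré inequality on each ball yields

$$\int_O\phi^2d\pi\le C\Lambda^d(\log\Lambda)\,\mathcal E(\phi).$$

This proves (18) for $k=1$. For $k=2$, integration by parts gives

$$\int\phi^2(|\nabla U|^2-\Delta U)\,d\pi=2\int\phi\,\nabla\phi\cdot\nabla U\,d\pi.$$

Young's inequality and $\Delta U\le d$ then give $\int\phi^2(|\nabla U|^2-2d)\,d\pi\le4\mathcal E(\phi)$. Hence

$$\int_{O^c}\phi^2d\pi\le4\mathcal E(\phi)+2d\int_O\phi^2d\pi,$$

which completes the proof of (18).

Take $h=\rho/\pi$ and $\chi^2=\operatorname{Var}_\pi h$. Lemmas 5 and 6, with $\Psi=U$, give $\mathcal E(h)\le s^2(1+\chi^2)$. By (17) and (18),

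$$\chi^2\le\frac{Cm_*\log\beta}{m}(1+\chi^2).$$

The hypothesis makes the coefficient at most $1/2$, and part (i) follows.

### D.3 Proof of part (ii) and the risk bound

Take $k=1$ and $u=\log(\rho/\pi)$. Lemma 6 and Cauchy–Schwarz give, for every interval $J$,

$$\int_{\{u\in J\}}|\nabla u|\,d\pi\le s\,\pi(u\in J).$$

Partition the torus into unit cubes $Q$. On each cube, the density $\pi$ is comparable to $\pi(Q)$. Put $v_Q(t)=|Q\cap\{u>t\}|$. The coarea formula, (E3) and Lebesgue differentiation give, for almost every $t$,

$$\sum_Q\pi(Q)\min(v_Q,1-v_Q)^{1-1/d}\le Cs\sum_Q\pi(Q)|v_Q'|.$$

By continuity of $u$, the left side is positive for all but finitely many $t$ in its range. Also, $v_Q'=0$ almost everywhere on $\{v_Q\in\{0,1\}\}$. Thus almost every $t$ in the range has a cube with

$$0<v_Q<1,\qquad \min(v_Q,1-v_Q)^{1-1/d}\le Cs|v_Q'|.$$

A single cube satisfies this on a set of measure at most

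$$Cs\int_0^1\min(v,1-v)^{1/d-1}dv\le Cs.$$

Therefore $\max u-\min u\le Cs\Lambda^d\le C\beta^d/\sqrt m$. The function $u$ has a zero, which proves (ii).

In both cases of the last assertion, $\chi^2\le C$. Also, $\pi(U>t)\le C\Lambda^de^{-t}$. Hence

$$\beta\operatorname{Ex}(\beta)\le\Big((1+\chi^2)\int U^2d\pi\Big)^{1/2}\le C\log\beta.\qquad∎$$

## E Proof of Corollary 4

For $k=1$ we have $H_*=\beta m^{-1/d}$. If $\beta\ge Cm^{1/d}\log m$, Theorem 2 gives a benign instance with $\operatorname{Ex}(\beta)\ge cm^{-1/d}$.

For smaller $\beta$, use the benign risk $L=\frac12\min(1,\beta^{-1})(1-\cos\theta_1)$ with the data (2), generic $(a,\tau)$ and small $\tau$. The verification of Assumption 1 in Section C.1 applies to any risk. By (6) with $\lambda=1$, at least half the mass of $\rho_\beta$ lies outside a strip $\{|\theta_1|\le c\}$. Thus

$$\operatorname{Ex}(\beta)\ge c\min(1,\beta^{-1})\ge\frac{c\,m^{-1/d}}{\log m}.$$

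For the upper bounds, apply Theorem 3(i) with $\beta=c(m/\log m)^{1/d}$, and Theorem 3(ii) with $\beta=m^{1/(2d)}$. Bounded values of $m$ are covered by enlarging $C$. ∎

## F Existing Results Used in the Proofs

**(E1)** (Eaton and Perlman, 1977.) If the closed subgroup of $O(d)$ generated by a set of reflections is infinite and irreducible, then it equals $O(d)$.

**(E2)** (Bobkov, 1999.) The law of a log-concave random vector $X$ satisfies a Poincaré inequality with constant at most a universal multiple of $\mathbb E|X-\mathbb EX|^2$.

**(E3)** (Nash and relative isoperimetric inequalities.) On a cubic torus of side at least $1$, for every $\eta>0$,

$$\|\phi\|_2^2\le\eta\|\nabla\phi\|_2^2+C_{\eta,d}\|\phi\|_1^2.$$

A subset of volume $v$ of the unit cube has relative perimeter at least $c\min(v,1-v)^{1-1/d}$.

**(E4)** (Gilbarg and Trudinger, 2001, Theorems 8.20 and 8.22.) Let $M$ be bounded, measurable and uniformly elliptic, and let $b$ be bounded. On a connected domain, a nonnegative $W^{1,2}$ solution of $\operatorname{div}(M\nabla\rho+b\rho)=0$ is locally Hölder continuous, and is either positive or identically zero.
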